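\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf Global Observability Analysis of Unsaturated Wound-Rotor Drives with Unknown Parameters, Damper Circuits and Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rotor position of a wound-rotor synchronous machine is sought from its terminal signals when the resistances, the inductances, the number of damper circuits and the rotor motion are all unknown. The machine is magnetically linear, with a minimum-phase field-to-stator coupling of known polarity. Its stator currents are constant in the rotor frame, with a nonzero quadrature component. It is proved that one sinusoid in the field current, of any amplitude and frequency, determines the position globally on any time interval, unless the electrical speed is constant and equal to plus or minus that frequency. Two sinusoids leave no exceptional motion, provided that neither frequency is twice the other. Counterexamples show that the conditions on the speed, the frequencies and the quadrature current are needed. For two such sinusoids and a nonzero high-frequency coupling, a test against false lock is derived, which is uniform over all motions. It gives practical sensorless control of a current-fed machine, given a speed bound, coarse parameter bounds, an open-stator recording of the field voltage, and a steady start with positive quadrature current.
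\end{abstract}

\section{Introduction}

Wound-rotor synchronous machines (WRSM) are found in drives ranging from magnet-free electric cars to medium-voltage plants. Running them without a shaft sensor is attractive, and it is hardest near standstill.

Two families of techniques are in use. Model-based observers need machine parameters, which change with temperature. Injection techniques need fewer parameters, and in a WRSM the field winding can act as a transmitter \cite{choi} or as a receiver \cite{rambetius}. Their usual justification is by averaging \cite{jebai}, so the probe has to be much faster than the rotor. They are also reported to fail on many large machines, for which low-frequency tests at rest have been developed \cite{feuer}.

Observability analysis tells which of these limitations are intrinsic. Local conditions, based on the rank criterion \cite{hermann}, are given for permanent-magnet machines (PMSM) in \cite{vaclavek}. Koteich, Maloum, Duc and Sandou \cite{koteich15,koteich16} treat the WRSM. They obtain a sufficient local condition in terms of an \emph{observability vector}, and propose to meet it at standstill by adding a high-frequency sinusoid to the field current. Their machine has known parameters and no damper circuit.

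Non-local results mostly concern the PMSM. Convergent observers are available with known resistance and inductances \cite{ortega11,ortega21}. With an unknown resistance, several solutions can fit the same data \cite{bernard}. The resistance is estimated in \cite{bosso} with a known inductance and a speed bounded away from zero. The recent estimator of \cite{zhou} uses no parameter, and is analyzed for a non-salient machine at constant nonzero speed. None of these results allows the parameters, the model order and the motion to be unknown together.

That situation is considered here, in the operating mode proposed in \cite{koteich15}: constant stator currents in the rotor frame, and sinusoids (\emph{tones}) in the field current. The machine is described by Park's linear model with any finite number of damper circuits. Two ideas are borrowed. The global study of indistinguishable trajectories follows \cite{ibarra}, and the elimination of an angle through the modulus of a flux is used in \cite{ortega11,bernard}. The decisive step is an analytic continuation in complex time, which does not depend on the model order.

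The main result is a description of the motions that can hide the position. It holds for a minimum-phase coupling of known polarity and a nonzero quadrature current. With one tone of frequency $\Omega$, the only such motions are the constant speeds $\pm\Omega$. With two tones that are not an octave apart, there is none. Thus, in this mode, observability needs neither parameter values, nor a mechanical model, nor a fast probe.

Section II fixes the observability notion and section III the class of machines. The observability conditions are derived in section IV. Section V applies them, under further assumptions, to a lock test and to a feedback loop.

\section{Observability theory}

The rank criterion compares nearby states of one known system. Here the comparison is between arbitrary trajectories of different systems.

\subsection{Problem statement}
A class of \emph{admissible} machines is specified in section III. The problem is the following: \emph{given the terminal currents and voltages of an unknown admissible machine on an open interval $J$, decide whether they determine its electrical position $\theta$ on $J$.}

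The position may be any continuous function of time. Every inertia, load and shaft vibration is therefore covered.

\subsection{Definitions}
\paragraph{Indistinguishability} Two trajectories on $J$, of the same machine or of two machines, are indistinguishable if they have the same stator and field currents and voltages.

\paragraph{Global observability} The position is globally observable along a trajectory if every indistinguishable trajectory of every admissible machine has the same position, modulo $2\pi$, throughout $J$. Otherwise the trajectory is called \emph{blind}.

\paragraph{Signals} An exponential polynomial is a finite sum of terms $at^pe^{\lambda t}$. It is a \emph{transient} if all the exponents satisfy $\re\lambda<0$. It is a \emph{trigonometric sum} if all the terms have $p=0$ and $\re\lambda=0$; the numbers $\im\lambda$ are then its frequencies.

Tones $0<\Omega_1<\dots<\Omega_n$ are fixed, with $n\ge1$. Let $\mathcal E$ be the space of real functions
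\begin{equation}
x(t)=\kappa t+x_\infty(t)+\text{transient}, \label{E}
\end{equation}
where $x_\infty$ is a trigonometric sum with frequencies in $\{0,\pm\Omega_1,\dots,\pm\Omega_n\}$. The index $\infty$ always denotes this part of a signal.

\subsection{Elementary properties}
Let $D=d/dt$. Three standard facts will be used.
\begin{itemize}
\item[F1.] If $A$ is a nonzero real polynomial with all its roots in $\re s<0$, and a real signal $x$ satisfies $A(D)x\in\mathcal E$, then $x\in\mathcal E$.
\item[F2.] A nonzero trigonometric sum with largest frequency $\lambda$ equals $Ce^{j\lambda t}(1+o(1))$, $C\neq0$, as $\im t\to-\infty$, uniformly in $\re t$. If the sum is real, then $\lambda\ge0$, with equality only for a constant.
\item[F3.] For any finite set of frequencies $\lambda$, there are real times $t_l\to+\infty$ such that $e^{j\lambda t_l}\to1$ for all of them (Dirichlet's approximation theorem).
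\end{itemize}

\section{Synchronous machine model}

\subsection{Machine description}
The stator winding is sinusoidally distributed and the magnetic circuit is linear. The rotor, salient or not, carries a field winding and finitely many short-circuited windings on each axis. These \emph{dampers} stand for a cage or for lumped eddy currents. The parameters are constant on $J$, and unknown.

\subsection{Operational model}
Stator quantities are written as complex numbers, for instance $i_s=i_\alpha+ji_\beta$. The equations are those of Park \cite{park}:
\begin{gather}
\dot\psi_s=v_s-R_si_s,\qquad \dot\psi_f=v_f-R_fi_f, \label{volt}\\
i_s=e^{j\theta}(i_d+ji_q),\qquad \psi_s=e^{j\theta}(\psi_d+j\psi_q),\\
\begin{aligned}
\psi_d&=L_d(D)i_d+M(D)i_f,\\
\psi_q&=L_q(D)i_q,\\
\psi_f&=M(D)i_d+L_f(D)i_f.
\end{aligned}\label{flux}
\end{gather}
Here $L_d,L_q,L_f,M$ are real proper rational functions with a common denominator $P$. Each line of \eqref{flux} means the differential equation obtained after multiplication by $P(D)$. Its initial conditions, which form the damper state, are arbitrary. Currents and fluxes are continuous, and derivatives are taken in the sense of distributions.

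A machine is \emph{admissible} if:
\begin{itemize}
\item[A1.] $R_s,R_f>0$, and the roots of $P$ are real and negative, as in any dissipative RL circuit;
\item[A2.] $M$ has no zero in $\re s\ge0$ (minimum phase);
\item[A3.] $\re M(j\Omega_1)>0$.
\end{itemize}
No bound is placed on the degree of $P$. Assumption A3 only serves to tell $\theta$ from $\theta+\pi$.

The model of \cite{koteich15} is admissible, with $P=1$ and $M=M_f>0$. So is the classical equivalent circuit with magnetizing inductance $L_m$ and any number of parallel damper branches $(r_k,l_k)$. Indeed, for this circuit,
\[
\frac1{M(s)}=\frac1{L_m}+\sum_k\frac{s}{r_k+sl_k}
\]
is finite and has a positive real part in $\re s\ge0$. In both examples $M(\infty)>0$.

\subsection{Operating mode}
The trajectory under study has the currents
\begin{equation}
i_d+ji_q=u_0,\qquad i_f=i_f^*(t):=I_f+2\re\sum_{k=1}^nc_ke^{j\Omega_kt}, \label{mode}
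\end{equation}
where $u_0$ is constant, $\im u_0\neq0$, $I_f>0$ and all $c_k\neq0$. After scaling all the signals, $|u_0|=1$. The competing trajectories are \emph{not} required to have constant rotor-frame currents.

In this mode
\begin{equation}
\psi_d+j\psi_q=\psi_0+g+\text{transient},\qquad g=2\re\sum_{k=1}^nm_kc_ke^{j\Omega_kt}, \label{g}
\end{equation}
with $m_k=M(j\Omega_k)$ and
\begin{equation}
\psi_0=L_d(0)\re u_0+M(0)I_f+jL_q(0)\im u_0. \label{psi0}
\end{equation}

\section{Synchronous machine observability}

The motion is first eliminated, which leaves one scalar equation. This equation is then studied in complex time, and the observability conditions are read from its solutions.

\subsection{Observability equation}
Consider a second trajectory, indistinguishable from the first. Primes refer to its machine and never denote derivatives. Let $u=x+jy=e^{-j\theta'}i_s$ and $X+jY$ be its rotor-frame current and flux. Then $|u|=1$, and the two positions agree exactly when $u=u_0$.

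The field equations give $\dot\psi_f'=\dot\psi_f+(R_f-R_f')i_f^*$, so $\psi_f'\in\mathcal E$. By A2 and F1, the last line of \eqref{flux} yields $x\in\mathcal E$. The first line then yields $X\in\mathcal E$.

The stator equations show that $Z=\psi_s'-\psi_s$ satisfies
\begin{equation}
\dot Z=\rho\, i_s,\qquad \rho=R_s-R_s'. \label{Z}
\end{equation}
Put $W=Z/i_s$. Since $|i_s|=1$,
\begin{equation}
\frac{d}{dt}|W|^2=2\rho\re W. \label{obs}
\end{equation}
The position does not appear in $W$, because
\begin{equation}
W=\frac{X+jY}{u}-\frac{\psi_0+g+\text{transient}}{u_0}. \label{W}
\end{equation}

Only the following information is used until Proposition~\ref{core}.

\emph{Hypothesis H.} The function $u=x+jy$ is continuous on $J$, with $|u|=1$ and $x\in\mathcal E$. The fluxes $X,Y$ are those of an admissible machine carrying the currents $x,y,i_f^*$. The function \eqref{W} satisfies \eqref{obs} for some real $\rho$. In it, $u_0$ is a non-real unit number, $\psi_0\in\mathbb C$, and $g$ has the form \eqref{g} with all $m_k\ne0$ and $\re m_1>0$.

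Write the two fractions in \eqref{W} as $E'-jT'$ and $E-jT$. The quantities $T'$ and $T$ are the torques, up to a constant factor. One has
\begin{equation}
E'=Xx+Yy,\qquad T'=Xy-Yx,\qquad X=xE'+yT'. \label{ET}
\end{equation}
With $Q'=P'L_q'$, the pair $(y,Y)$ satisfies
\begin{gather}
y^2=1-x^2,\qquad P'(D)Y=Q'(D)y, \label{yY}\\
\frac{d}{dt}\left[(E'-E)^2+(T'-T)^2\right]=2\rho\,(E'-E). \label{real}
\end{gather}
The functions $x,X,E,T$ belong to $\mathcal E$, so they are entire, and these equations make sense for complex $t$. Moreover,
\begin{equation}
E_\infty=\text{const}+g\re u_0,\qquad T_\infty=\text{const}+g\im u_0. \label{ETinf}
\end{equation}
In particular $T_\infty$ is not constant.

Every solution of the differential equation in \eqref{yY} has the form
\begin{equation}
Y(t)=L_q'(\infty)\,y(t)+\int_{t_0}^t\ell(t-s)\,y(s)\,ds+\text{transient}, \label{conv}
\end{equation}
where the kernel $\ell$ is a transient. A local analytic solution $(y,Y)$ of \eqref{yY}--\eqref{real} can therefore be continued along every complex path that avoids the zeros of $1-x^2$, and it remains a solution.

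\subsection{Exclusion of mirror solutions}
A turn around a branch point of $\sqrt{1-x^2}$ changes $y$ into $-y$. It is now shown that both signs cannot solve the problem.

\begin{lemma}\label{bounded}
Equation \eqref{real}, with $E_\infty,T_\infty$ in place of $E,T$, has no solution $E',T'$ that is analytic and bounded in a half-plane $\im t<-N$.
\end{lemma}

\begin{IEEEproof}
By \eqref{ETinf} and F2, the bracket would be $g^2+O(|g|)=Ce^{2j\Omega_nt}(1+o(1))$ as $\im t\to-\infty$, with $C\ne0$. By Cauchy's estimates, its derivative would be $2j\Omega_nCe^{2j\Omega_nt}(1+o(1))$. The right-hand side is only $O(|e^{j\Omega_nt}|)$.
\end{IEEEproof}

\begin{lemma}\label{mirror}
Let $y$ be a nonvanishing analytic square root of $1-x^2$ near a real point $t_0$. There are no analytic functions $Y_+,Y_-$, real or complex, such that $(y,Y_+)$ and $(-y,Y_-)$ both satisfy \eqref{yY}--\eqref{real}.
\end{lemma}

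\begin{IEEEproof}
Suppose that they exist, and put $h=(Y_++Y_-)/2$ and $V=(Y_+-Y_-)/2$. Then $P'(D)h=0$, so $h$ is a transient. Also $P'(D)V=Q'(D)y$, so $V$ has the form \eqref{conv}.

Continue $y$ and $V$ along $[t_0,\infty)$, passing just above the real zeros of $1-x^2$. This gives continuous, possibly complex, functions of growth $O(t)$. By \eqref{conv}, $V$ is bounded if $y$ is bounded, and $V\to0$ if $y\to0$.

The bracket in \eqref{real} equals $X^2+Y^2-2(EE'+TT')+E^2+T^2$. Subtracting the two copies of \eqref{real} and integrating gives a constant $\chi$ such that
\begin{equation}
T(Xy-Vx)+h(Ey-V)=\chi+\rho\int_t^\infty hy\,ds. \label{odd}
\end{equation}
Let $E',T'$ refer to $(y,Y_+)$. It follows that $TT'\to\chi$ as $t\to+\infty$. Two cases are separated, according to the slope $\kappa$ of $x$ in \eqref{E}.

\emph{Case 1: $\kappa\ne0$.} Then $X/x$ tends to a constant $L$, and $y/x$ tends to $j$ or to $-j$. Take $t_l$ as in F3 for the tones, and a compact interval $S$ on which $T_\infty\ne0$. By \eqref{ET}, uniformly on $S$,
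\[
T'(t+t_l)\to\chi/T_\infty(t),\qquad E'(t+t_l)\to L\mp j\chi/T_\infty(t).
\]
The integrated form of \eqref{real} passes to the limit. The two limits are meromorphic, and by F2 they are bounded in a lower half-plane. This contradicts Lemma~\ref{bounded}.

\emph{Case 2: $\kappa=0$.} Collecting the dominant terms as $t\to+\infty$ gives
\[
1-x^2=t^pe^{-2\sigma t}\,(f(t)+o(1)),
\]
with $\sigma\ge0$ and a nonzero real trigonometric sum $f$. If $\sigma=0$, then $p=0$ and $f=1-x_\infty^2$. If $\sigma>0$, then $x_\infty=\pm1$, both $y$ and $V$ tend to zero, and $\chi=0$.

Take $t_l$ as in F3 for the tones and the frequencies of $f$, and put $a_l=t_l^{p/2}e^{-\sigma t_l}$. In both situations $\chi/a_l=\chi$. Let $S$ be a compact interval on which $fT_\infty\ne0$. Along a subsequence, uniformly on $S$,
\[
y(t+t_l)/a_l\to\tilde y(t),\qquad \tilde y^2=e^{-2\sigma t}f.
\]
Note that if $x_\infty$ is constant, then $X_\infty$ contains every tone, since $M'(j\Omega_k)c_k\ne0$.

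If $x_\infty\equiv0$, then $\tilde y=\pm1$ and \eqref{odd} gives $T_\infty X_\infty=\pm\chi$. This is impossible, because the product contains the frequency $2\Omega_n$. Hence $S$ can be shrunk so that $x_\infty\neq0$ on it. Solving \eqref{odd} for $V$ then gives
\[
V(t+t_l)/a_l\to\tilde V(t),\qquad \tilde V=\frac{X_\infty}{x_\infty}\,\tilde y-\frac{\chi}{T_\infty x_\infty}.
\]
The linear equation passes to the limit in the sense of distributions:
\begin{equation}
P'(D)\tilde V=Q'(D)\tilde y. \label{lim}
\end{equation}
Continue this identity into a lower half-plane that is free of zeros of $fx_\infty T_\infty$. By F2, $\tilde y=C_1e^{(-\sigma+j\alpha)t}(1+o(1))$ there, with $\alpha\geq0$ and $C_1\ne0$.

Assume that $X_\infty/x_\infty$ is unbounded as $\im t\to-\infty$. By F2 it equals $C_2e^{j\lambda t}(1+o(1))$, with $\lambda>0$ and $C_2\neq0$. In the strip $|\re t|\le1$,
\[
\tilde V=C_1C_2e^{s_0t}(1+o(1)),\qquad s_0=-\sigma+j(\alpha+\lambda).
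\]
The number $s_0$ is not real, so $P'(s_0)\ne0$ by A1. By Cauchy's estimates, the left-hand side of \eqref{lim} grows like $e^{(\alpha+\lambda)|t|}$ on the negative imaginary axis. The right-hand side is $O(e^{\alpha|t|})$, a contradiction.

Thus $X_\infty/x_\infty$ is bounded in a lower half-plane. By the note above, $x_\infty$ cannot be constant. Therefore $\sigma=0$, $a_l=1$ and $\tilde y^2=1-x_\infty^2$. The limits of $T'(t+t_l)$ and $E'(t+t_l)$ are then
\[
\frac{\chi}{T_\infty}\qquad\text{and}\qquad \frac{X_\infty}{x_\infty}-\frac{\tilde y}{x_\infty}\,\frac{\chi}{T_\infty}.
\]
They satisfy the limit of \eqref{real}, and their continuations are bounded in a lower half-plane. This contradicts Lemma~\ref{bounded}.
\end{IEEEproof}

\subsection{WRSM observability conditions}
A solution of \eqref{obs}, for some real $\rho$, is called a \emph{resonance} of the tones if it has the form
\begin{equation}
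W=w_0+\sum_{k=1}^nw_ke^{j\Omega_kt},\qquad w_1,\dots,w_n\neq0. \label{res}
\end{equation}
This notion involves no machine. The \emph{speed} of a resonance is
\begin{equation}
\omega_W=\frac{\rho-\dot W}{jW}.
\end{equation}
It is defined where $W\ne0$, and it is real by \eqref{obs}.

\begin{proposition}\label{core}
Under Hypothesis H, either $u\equiv u_0$ on $J$, or one of $W$ and $\overline W$ is a resonance.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: $u$ rotates uniformly.} The function $y$ extends to an entire function. This is clear if $1-x^2\equiv0$. Otherwise, start from a point of $J$ where $y\ne0$. If $1-x^2$ had a complex zero of odd order, a loop around it would produce the pair forbidden by Lemma~\ref{mirror}. So $1-x^2$ has an entire square root $y_1$. If $y$ were equal to $y_1$ on one subinterval and to $-y_1$ on another, the two fluxes would extend to entire functions by \eqref{conv}, and Lemma~\ref{mirror} would again be contradicted. Hence $y$ is $y_1$ throughout $J$, or $-y_1$ throughout $J$.

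The function $u=x+jy$ is thus entire and of exponential type. It has no zero, since $u(x-jy)=1$. By Hadamard's factorization theorem it is an exponential. As $|u|=1$ on $J$ and $x\in\mathcal E$,
\[
u=u_1e^{j\nu t},\qquad |u_1|=1,\qquad \nu\in\{0,\pm\Omega_1,\dots,\pm\Omega_n\}.
\]

\emph{Step 2: $W$ is a one-sided trigonometric sum.} By Step 1, $W$ is a trigonometric sum plus a transient. Suppose that the transient is nonzero. Let $-\sigma$ be the smallest real part of its exponents, and $r$ the sum of the corresponding terms. In \eqref{obs}, the terms whose exponents have real part $-2\sigma$ add up to $\frac{d}{dt}|r|^2$. This is not zero, a contradiction.

Next, suppose that the extreme frequencies of $W$ satisfy $\lambda_-<0<\lambda_+$. The left-hand side of \eqref{obs} then contains the frequency $\lambda_+-\lambda_-$, which exceeds every frequency on the right. So $W$ cannot have frequencies of both signs.

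\emph{Step 3: $\nu=0$.} Here $W=\text{const}+g'/u_1-g/u_0$, where $g'$ is \eqref{g} with the coefficients $M'(j\Omega_k)$. If $u_1=-u_0$, then $W$ contains both $\pm\Omega_1$, because $\re(m_1+M'(j\Omega_1))>0$. Step 2 excludes this. If $u_1/u_0$ is not real, then
\[
\im(u_1W)=\text{const}-g\,\im(u_1/u_0)
\]
contains every tone. By Step 2, $W$ or $\overline W$ is a resonance. The remaining possibility is $u_1=u_0$.

\emph{Step 4: $\nu\ne0$.} Hypothesis H is invariant under complex conjugation, so let $\nu=\Omega_a>0$. The frequencies of the first fraction in \eqref{W} are at most $\Omega_n-\Omega_a$. Hence $W$ contains the frequency $\Omega_n$, from the second fraction.

If $n\ge2$, choose $b\ne a$ with $n\in\{a,b\}$. The coefficient of $e^{-j\Omega_bt}$ in $X+jY$ is $\overline{M'(j\Omega_b)c_b}\ne0$. It gives $W$ the frequency $-\Omega_a-\Omega_b<-\Omega_n$, which the second fraction cannot cancel. This contradicts Step 2. If $n=1$, Step 2 leaves only the frequencies $0$ and $\Omega_1$, so $W$ is a resonance.
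\end{IEEEproof}

The motion is recovered from \eqref{Z}, which reads $\frac{d}{dt}(We^{j\theta})=\rho e^{j\theta}$. If $W$ is a resonance, then $\theta$ is differentiable where $W\neq0$, with $\dot\theta=\omega_W$. If $\overline W$ is a resonance, then $\dot\theta=-\omega_{\overline W}$. It remains to look for resonances.

For $n=1$, equation \eqref{obs} is equivalent to $w_0=j\rho/\Omega_1$. Then $\rho-\dot W=-j\Omega_1W$, so that $\omega_W=-\Omega_1$.

For $n\ge2$, suppose that $\Omega_n-\Omega_1$ is not a tone. This frequency then occurs in $|W|^2$ only once, with the coefficient $w_n\overline{w_1}\neq0$, and it does not occur in $\re W$. So there is no resonance.

This proves the main result.

\begin{theorem}\label{main}
Let an admissible machine run in the mode \eqref{mode}, with $i_q\ne0$, on any open interval, with any damper state and any continuous motion. If the trajectory is blind, there are a resonance $W$ and a fixed sign such that $\dot\theta=\pm\omega_W$ wherever $W\neq0$. In particular:
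\begin{itemize}
\item[(a)] With one tone, the position is globally observable unless $\dot\theta\equiv\Omega_1$ or $\dot\theta\equiv-\Omega_1$.
\item[(b)] If $n\ge2$ and $\Omega_n-\Omega_1$ is not a tone, the position is globally observable for every motion. For two tones this condition is $\Omega_2\ne2\Omega_1$.
\end{itemize}
\end{theorem}

The simulation of \cite{koteich15} has $i_q=15$~A, $\Omega_1=2\pi\,10^3$~rad/s and speeds up to $500$~rad/s. With ideal current regulation, part (a) applies to it whenever the tone is on.

\subsection{Necessity of the conditions}
Every resonance does produce blind trajectories. Take any admissible machine, a non-real unit number $u_0$, a resonance $W$, and an interval on which $W\ne0$. For a small angle $\vartheta\ne0$, put $C=(e^{2j\vartheta}-1)/u_0$. Choose the amplitudes and the motion by
\[
M(j\Omega_k)c_k=|C|w_k/C,\qquad \dot\theta=\omega_W .
\]

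The second machine has the position $\theta'=\theta+\vartheta$ and the same $L_d,L_f,R_f$. It has $R_s'=R_s-|C|\rho$ and $M'(j\Omega_k)=e^{j\vartheta}M(j\Omega_k)$. The values $M'(0)$ and $L_q'(0)$ are chosen so that its constant flux \eqref{psi0}, at the current $e^{-j\vartheta}u_0$, is
\[
\psi_0'=e^{-j\vartheta}(\psi_0+|C|w_0u_0).
\]
Since $I_f\ne0$ and $\im u_0\neq0$, all these changes are $O(\vartheta)$. They are realized by $L_q'=L_q+\text{const}$ and
\[
M'(s)=M(s)\left(1+\frac{A(s)}{(s+1)^{2n}}\right),
\]
where $A$ is the real interpolation polynomial of degree at most $2n$ at the points $0,\pm j\Omega_k$. Its coefficients are $O(\vartheta)$, so the second machine is admissible for small $\vartheta$.

Let the dampers of both machines be in steady state. The field fluxes differ by a constant, and
\[
\psi_s'-\psi_s=e^{j\theta}\Big(|C|w_0u_0+(e^{2j\vartheta}-1)\sum_kM(j\Omega_k)c_ke^{j\Omega_kt}\Big)=|C|\,W i_s .
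\]
The derivative of this difference is $|C|\rho\,i_s$, so the voltages coincide. Complex conjugation gives the same construction for $-\omega_W$.

For $n=1$, the resonances $w_1e^{j\Omega_1t}$ cover every amplitude $c_1$. For $\Omega_2=2\Omega_1$, direct substitution shows that
\[
W=je^{j\Omega_1t}(3+2\cos\Omega_1t),\qquad \rho=2\Omega_1,
\]
is a resonance without real zeros. The converse of Theorem~\ref{main} follows.

\begin{theorem}\label{converse}
Fix an admissible machine, $I_f>0$ and a stator current with $i_q\ne0$. In the mode \eqref{mode}, the position is globally observable for all nonzero amplitudes $c_k$, all intervals, all damper states and all motions if and only if the tones have no resonance. One tone always has blind trajectories at the speeds $\pm\Omega_1$. Two tones have a resonance if and only if $\Omega_2=2\Omega_1$.
\end{theorem}

The condition $i_q\ne0$ is needed too, whatever the tones. Let $u_0=\pm1$, with the dampers in steady state, and let $\varphi$ be the steady response $M(D)i_f^*$. For a large constant $\Lambda$, define the motion by
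\[
\cos\theta=\frac{\varphi-\Lambda u_0}{\sqrt2\,\Lambda u_0}.
\]
Take $\theta'=2\theta$, the same resistances, and
\[
L_d'=L_d(0),\quad L_q'=L_d(0)+\Lambda,\quad M'=\frac{M}{\sqrt2},\quad L_f'=L_f-\frac{M^2}{2\Lambda}.
\]
Then $i_d'=u_0\cos\theta$, and substitution in \eqref{flux} shows that $\psi_f'-\psi_f$ is constant and that
\[
\psi_s'-L_q'i_s=\frac{\Lambda u_0}{\sqrt2}e^{2j\theta},\qquad \psi_s-L_q'i_s=\frac{\Lambda u_0}{\sqrt2}(e^{2j\theta}+1).
\]
The trajectory is blind. If $i_s=0$, the motions $\theta$ and $\pi-\theta$ of one machine are indistinguishable whenever $\varphi\cos\theta$ is constant.

\subsection{Other synchronous machines}
Similar injection schemes for the other synchronous machines are suggested in \cite{koteich15}. Theorem~\ref{main}(b) has no counterpart for them if PMSMs with unknown parameters are among the competitors.

Consider a machine without field winding, and prescribe any continuous nonvanishing rotor-frame current on a compact interval. For a large $L$, the function $b=\psi_d+j\psi_q-L(i_d+ji_q)$ does not vanish. For $\psi_r>\max|b|/2$, choose a continuous $\theta$ with $\re(be^{j\theta})=-|b|^2/(2\psi_r)$. Then $|be^{j\theta}+\psi_r|=\psi_r$, which means that
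\[
\psi_s+\psi_r=Li_s+\psi_re^{j\theta'}
\]
for some continuous $\theta'$. The terminal signals are therefore those of a surface-mounted PMSM at the position $\theta'$. Equality of $\theta$ and $\theta'$ at a given instant requires $|b|^2=2\psi_r\re b$, which holds for at most one $\psi_r$. Hence every such probe has a motion that hides the position.

\section{Illustrative application}

A sensorless drive cannot check \eqref{mode} directly, and its data are inexact. Both points are treated here. Throughout this section the tones have no resonance, for instance $n=2$ and $\Omega_2\ne2\Omega_1$.

\subsection{Lock test}
Fix a window length $\tau>0$ and a compact set $\mathcal U$ of non-real unit numbers. Fix also a compact set $\mathcal K\subset\mathbb R\times\mathbb C^{n+1}$ of vectors $(R,\psi_0,m_1,\dots,m_n)$ with all $m_k\ne0$ and $\re m_1>0$. On a window, and for $u_0\in\mathcal U$, define
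\begin{align}
\mathcal R(u_0)={}&\big\||i_s|-1\big\|+\|i_f-i_f^*\|+\min_F\Big\|\int v_f-F\Big\| \nonumber\\
&+\min_{\mathcal K,\;c\in\mathbb C}\Big\|\int(v_s-Ri_s)-(\psi_0+g)\frac{i_s}{u_0}-c\Big\|. \label{resid}
\end{align}
The norm is the supremum on the window, and the integrals run from its left end. The function $g$ is given by \eqref{g}, and $F$ ranges over the span of $1$, $t$, $\cos\Omega_kt$ and $\sin\Omega_kt$.

Only terminal signals are used. The $4n+7$ real fitted coefficients enter linearly, and their number does not depend on the dampers. The next result says that a small residual certifies the estimate $\hat\theta=\arg(i_s/u_0)$, whatever the controller.

\begin{theorem}\label{test}
Let the tones have no resonance, and fix an admissible machine with $M(\infty)\ne0$. For all $B,\varepsilon>0$ there is $\eta>0$ with the following property. For every continuous motion, every window of length $\tau$ whose initial damper state has norm at most $B$, and every $u_0\in\mathcal U$,
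\[
\mathcal R(u_0)\le\eta\quad\Longrightarrow\quad\|i_d+ji_q-u_0\|\le\varepsilon .
\]
\end{theorem}

\begin{IEEEproof}
Otherwise there is a sequence of counterexamples with $\mathcal R\to0$. Shift the windows to $[0,\tau]$, which only changes the phases of the $c_k$. Along a subsequence, these phases, $u_0$, the minimizer in $\mathcal K$ and the initial damper state converge.

The currents are bounded, and hence so are the fluxes and $\int v_f$. Along a further subsequence, $F$ and $\psi_f(0)$ converge. So $\psi_f$ converges uniformly to an element of $\mathcal E$. Since $M(\infty)\ne0$, the last line of \eqref{flux} is a Volterra equation of the second kind for $i_d$. Therefore $i_d$ converges uniformly to some $x$, and $x\in\mathcal E$ by A2 and F1.

It follows that $|i_q|$ converges uniformly. The functions $i_q$ are then equicontinuous, because they can change sign only through zero. A subsequence converges uniformly to some $y$, with $x^2+y^2=1$. The fluxes $\psi_d,\psi_q$ converge to the corresponding fluxes $X,Y$.

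By \eqref{resid}, $\psi_s-(\psi_0+g)i_s/u_0$ differs by $o(1)$ from a primitive $Z$ of $(R-R_s)i_s$. Hence $Z\overline{i_s}$ converges uniformly to
\[
W=\frac{X+jY}{x+jy}-\frac{\psi_0+g}{u_0}.
\]
No convergence of $\theta$ is needed for this. The identity $\frac{d}{dt}|Z|^2=2(R-R_s)\re(Z\overline{i_s})$ passes to the limit and gives \eqref{obs}. Hypothesis H holds, so Proposition~\ref{core} gives $x+jy\equiv u_0$. This contradicts the choice of the sequence.
\end{IEEEproof}

\subsection{Closed-loop operation}
The machine is now fed by ideal current sources, with $i_f=i_f^*$ and $i_s=e^{j\beta}$. The control input is $\dot\beta$. The aim is to bring the current angle $\gamma=\beta-\theta$ to a set-point $\gamma^*$.

Let $v_f^0$ be the steady field voltage that produces $i_f^*$ with the stator open. It consists of $2n+1$ real coefficients and can be recorded under any motion. If the dampers start in the steady state associated with $i_f^*$ and the current $e^{j\gamma(0)}$, then
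\begin{equation}
v_f-v_f^0=M(D)\frac{di_d}{dt}, \label{vf}
\end{equation}
where the filter starts at rest. The field winding thus acts as a receiver, as in \cite{rambetius}, and reveals the changes of $\gamma$. The residual \eqref{resid} supplies the absolute value and prevents drift.

Let $\Gamma=[\delta,\pi-\delta]$, with $0<\delta<\pi/4$, and $\mathcal U=e^{j\Gamma}$. At each time $\tau,2\tau,\dots$, choose $\hat\gamma\in\Gamma$ that minimizes $\mathcal R(e^{j\hat\gamma})$ on the last window, and hold it during the next one. On the first window, set $\hat\gamma=\gamma^*$. The controller is
\begin{equation}
\begin{gathered}
\dot e=v_f-v_f^0-\mu\sgn(\hat\gamma-\gamma^*),\qquad e(0)=0,\\
\dot\beta=G\sgn e,\qquad \hat\theta=\beta-\hat\gamma .
\end{gathered}\label{ctrl}
\end{equation}
The relay in $\dot\beta$ is understood in the sense of Filippov, so $|\dot\beta|\le G$ when $e=0$.

\begin{theorem}\label{loop}
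Let the tones have no resonance, and let the machine be admissible with $M(\infty)>0$. Assume that its dampers start in steady state, and that $\gamma(0),\gamma^*\in[2\delta,\pi-2\delta]$. Assume that $\mathcal K$ contains the true vector $(R_s,\psi_0,m_1,\dots,m_n)$ for every $u_0\in\mathcal U$, and let $G>\omega_{\max}$.

For every $\varepsilon>0$ there is $\mu_0>0$ such that the following holds for $0<\mu\le\mu_0$. For every Lipschitz motion with $|\dot\theta|\le\omega_{\max}$, and all measurable errors of size at most $\mu/4$ on $v_s$, $v_f$ and $v_f^0$, every solution of \eqref{ctrl} satisfies
\[
|\hat\theta-\theta|\le\varepsilon\quad(t\ge\tau),\qquad |\gamma-\gamma^*|\le\varepsilon\quad\big(t\ge\tau+4M(0)/\mu\big).
\]
\end{theorem}

\begin{IEEEproof}
By A1 and A2, $M$ keeps its sign on $[0,\infty)$, so $M(0)>0$. Consider an interval $[0,t_1]$ on which $e=0$ and $\gamma\in\Gamma$. All the estimates below are uniform in $t_1$, in the motion and in the errors.

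By \eqref{vf} and \eqref{ctrl}, $M(D)\,di_d/dt=w$, where $w$ differs from $\mu\sgn(\hat\gamma-\gamma^*)$ by at most $\mu/2$. The filter $1/M$ is stable and proper, and $1/(sM(s))-1/(sM(0))$ is stable. Hence
\[
\frac{di_d}{dt}=O(\mu),\qquad \cos\gamma=i_d=\xi+O(\mu),\qquad \xi(t):=i_d(0)+\frac1{M(0)}\int_0^tw .
\]
Since $\sin\gamma\ge\sin\delta$, also $\dot\gamma=O(\mu)$. The damper state is bounded.

On each window, the fluxes are within $O(\mu)$ of the steady state for $\gamma$ frozen at the end of the window. The residual of this frozen angle is therefore $O(\mu)$, and so is that of the minimizer $\hat\gamma$. Measurement errors change residuals by $O(\mu)$ only. By Theorem~\ref{test} and $\dot\gamma=O(\mu)$,
\[
|\hat\theta-\theta|=|\hat\gamma-\gamma|\le\varepsilon_1(\mu)\quad\text{on }[\tau,t_1],
\]
where $\varepsilon_1(\mu)\to0$ as $\mu\to0$.

Consequently, there is $\varepsilon_2(\mu)\to0$ such that $\sgn(\hat\gamma-\gamma^*)=\sgn(\cos\gamma^*-\xi)$ whenever $t\geq\tau$ and $|\xi-\cos\gamma^*|>\varepsilon_2$. At such times, $|\xi-\cos\gamma^*|$ decreases at a rate of at least $\mu/(2M(0))$. So $\xi$ stays within $o(1)$ of the segment joining $\cos\gamma(0)$ to $\cos\gamma^*$. For small $\mu$, $\gamma(t_1)$ is interior to $\Gamma$.

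At $t_1$, the strictly proper part of the filter in \eqref{vf} has an output $O(\mu)$. This output is continuous, since $i_d$ is Lipschitz. Shortly after $t_1$, wherever $e\ne0$, one thus has
\[
\frac{d}{dt}|e|\le-M(\infty)(G-\omega_{\max})\sin\delta+O(\mu)<0 .
\]
The properties $e=0$ and $\gamma\in\Gamma$ therefore extend beyond $t_1$. They hold at $t=0$ and are closed conditions, so they hold for all times.

Finally, $|\xi(\tau)-\cos\gamma^*|\le2$ for small $\mu$. This distance falls to $\varepsilon_2$ within a time $4M(0)/\mu$ and does not exceed it afterwards. Both bounds follow.
\end{IEEEproof}

\section{Conclusions}

For an admissible WRSM with constant rotor-frame currents and $i_q\ne0$, field injection determines the rotor position globally, although the parameters, the number of dampers and the motion are unknown. One tone can fail only at two constant speeds. A second tone removes this failure, unless the two frequencies are an octave apart.

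Under the additional assumptions of section V, the same analysis gives a test against false lock and a feedback loop that tolerates small persistent voltage errors. The thresholds $\eta$ and $\mu_0$ depend on the machine and come from a compactness argument. They are not explicit, and they may be very small for weak tones or short windows. No simulation or experiment is reported.

Magnetic saturation lies outside the model, and the tones cause a torque ripple proportional to their amplitudes. Explicit noise bounds and torque-neutral probes for an unknown rotor are left open.

\end{document}
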